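\documentclass{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand*\dif{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Likelihood inference without penalty for large Hawkes networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We observe $n$ independent trajectories of a $K$-dimensional linear Hawkes process, each started from an empty history, with $\log K=n^{o(1)}$. The kernels are nonnegative and lie in a finite-dimensional family, possibly with unknown decays. The total weight entering or leaving a node is bounded. The baselines are bounded above and below and satisfy a separation condition, which holds whenever their shape is known. We show that ordinary likelihood inference then works even when $K$ is far larger than $n$. The unpenalised maximum likelihood estimator recovers the $s$ unknown inputs of a node with squared error of order $s\log(eK/s)/n$. For weakly coupled networks with equal baselines, known shapes and moderately growing $s$, it attains the exact minimax constant. We also test that a node has no parent outside a given set of $n^{o(1)}$ true parents with regular parameters. The likelihood ratio keeps its classical Gaussian approximation, including when the decays are unidentified, and can be calibrated by simulation. For a known kernel shape and boundedly many parents, the approximating chi-bar law has mean of order $\log K$ only, and its centred square root is asymptotically standard normal.
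\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}
A multivariate Hawkes process (\textsc{mhp}) describes $K$ streams of events that excite one another. Its causal graph has an arrow from $l$ to $k$ when the kernel $\varphi_{kl}$ is not zero. Lotz~\cite{Lotz} tests for the absence of a group of arrows from $n$ independent trajectories on a fixed interval. The trajectories are added up, which leads to the large baseline regime of Chen \& Hall~\cite{ChenHall}. Since kernels are nonnegative, the null hypothesis lies on the boundary of the model, and the likelihood ratio converges to a chi-bar law. That theory requires a fixed $K$ and an invertible information matrix for the aggregated process. In particular, a decay parameter that disappears under the null must be fixed in advance.

The sparsity question is most pressing when $K$ is large. In that regime, estimation has relied on penalties (Hansen \textit{et al.}~\cite{HRR}, Bacry \textit{et al.}~\cite{Bacry}, Cai \textit{et al.}~\cite{Cai}) or on screening and thresholds (Mossel \& Sridhar~\cite{MS}, Linkerh\"agner \textit{et al.}~\cite{Link}). Wang \textit{et al.}~\cite{WKS} test a small group of coefficients after two Lasso fits. They allow inhibition, but assume bounded intensities and sparse decorrelating vectors. There are good reasons to distrust the plain likelihood. Wilks' theorem can already fail when the dimension is proportional to $n$ (Sur \textit{et al.}~\cite{Sur}), and a sign-constrained maximum likelihood estimator (\textsc{mle}) need not adapt to sparsity (Soloff \textit{et al.}~\cite[Theorem 4]{Soloff}). We show that in the sampling design of~\cite{Lotz} the plain likelihood nevertheless suffices.

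\subsection{Contribution and organisation of the paper}
We maximise the sum of the $n$ log-likelihoods, with no penalty. Section~\ref{sec:model} gives the assumptions: finite-dimensional families of nonnegative kernels and baselines, baselines bounded above and below, bounded row and column sums of the weighted adjacency, and a separation condition on the mean intensities. We verify the last one for baselines of known shape. For stable networks with the kernels used in~\cite{Lotz}, we also verify it for exponential baselines with an unknown nonnegative growth rate.

The results are in section~\ref{sec:main}. Theorem~\ref{thm:oracle} is an oracle inequality, valid for $\log K$ up to a small power of $n$. At a node with $s$ parents, the \textsc{mle} has squared error of order $s\log(eK/s)/n$, although it is given neither $s$ nor a tuning parameter. Theorem~\ref{thm:sharp} shows that it even attains the exact minimax constant, on weakly coupled networks with equal baselines and known shapes, in a range of growing $s$.

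Theorem~\ref{thm:wilks} is the counterpart of the main theorem of~\cite{Lotz} for $\log K=n^{o(1)}$. It concerns the hypothesis that a node has no parents beyond a given small set of true ones. The number of tested kernels may exceed every power of $n$, and each may have its own unidentified decay. Theorem~\ref{thm:shape} describes the chi-bar law for a known kernel shape and boundedly many parents. Its weights matter asymptotically only through its mean, which is of order $\log K$. On an empty network with equal baselines of known shape, the test becomes equivalent to a test that uses only the aggregated counts, and it is locally maximin (Corollary~\ref{cor:maximin}).

The mechanism is the following. When a trajectory starts from rest, excitation needs time to build up, whereas the baseline acts at once. All spurious arrows therefore deform the mean intensity in the same direction, and their effects cannot cancel. The information carried by the aggregated process thus bounds the \emph{sum} of the spurious weights, which is the job usually given to an $\ell^1$ penalty.

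That sign constraints can replace a penalty was shown for nonnegative least squares by Slawski \& Hein~\cite{SH} and Meinshausen~\cite{Mein}, under conditions on the design. Our Lemma~\ref{lem:cone} is an analogue of their self-regularising property. What is new here is that the Hawkes dynamics supply this property, and that it leads to an exact constant and to a distribution theory for the likelihood ratio. Section~\ref{sec:prep} contains preliminary estimates, and sections~\ref{sec:est} and~\ref{sec:lr} contain the proofs. The assumptions are checked on examples in the appendix.

\section{Model and assumptions}\label{sec:model}

\subsection{Setting and notation}
Fix $T>0$. Let $N=(N_1,\dots,N_K)$ be an unmarked \textsc{mhp} on $[0,T]$, with intensities
\[
\lambda_k(t)=b_k(t)+\sum_{l=1}^K\int_{[0,t)}\varphi_{kl}(t-u)\dif N_l(u).
\]
We observe independent copies $N^1,\dots,N^n$. Put $h_k(t)=\E\lambda_k(t)$ and $\alpha_{kl}=\int_0^T\varphi_{kl}$. Node $l$ is a \emph{parent} of $k$ if $\alpha_{kl}>0$. Let $\sigma_k(s)$ be the sum of the entries of $\alpha_k=(\alpha_{kl})_l$ that remain after the $s$ largest are removed.

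We write $\star$ for convolution on $\R_+$ and $H^1$ for the Sobolev space on $[0,T]$. For functions and vectors, $\|\cdot\|_2$ is the $L^2$ or Euclidean norm. For random variables, $\|\cdot\|_{L^p}$ is the moment norm. The constants $c,C$ depend only on $T$ and on the number $L>1$ below. Asymptotic statements hold along any sequence of networks with $T$ and $L$ fixed.

\subsection{Assumptions}
The model consists of two closed sets $\cB,\cF\subset H^1$ of nonnegative functions, with $b_k\in\cB$ and $\varphi_{kl}\in\cF$. The set $\cF\ne\{0\}$ is stable under multiplication by nonnegative scalars. Neither set has to be convex.

\begin{assumption}\label{ass:model}
If $f,g\in\cF$ or $f,g\in\cB$, then $\|f-g\|_{H^1}\le L\|f-g\|_2$.
\end{assumption}

This is the sense in which the families are finite-dimensional. It holds, with a suitable constant, for subsets of a finite-dimensional space. It also holds for the families used in~\cite{Lotz}, namely the kernels
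\begin{equation}\label{eq:families}
ae^{-\beta t},\qquad ate^{-\beta t},\qquad a(1+t)^{-1-\beta}\qquad(a\ge0,\ L^{-1}\le\beta\le L)
\end{equation}
and the baselines $ae^{\kappa t}$ with $a\geq 0$ and $0\le\kappa\le L$. Every arrow may have its own $\beta$.

\begin{assumption}\label{ass:truth}
For all $k$, $L^{-1}\le b_k\le L$. All row and column sums of $(\alpha_{kl})$ are at most $L$.
\end{assumption}

\begin{assumption}[Separation]\label{ass:sep}
For all $k$, all $b\in\cB$ and all $f_1,\dots,f_K\in\cF$,
\[
\Big\|b-b_k+\sum_l f_l\star h_l\Big\|_2\ge L^{-1}\sum_l\|f_l\|_2 .
\]
\end{assumption}

\begin{proposition}\label{prop:sep}
Under Assumptions~\ref{ass:model} and~\ref{ass:truth}, Assumption~\ref{ass:sep} holds, with a larger constant depending only on $L$ and $T$, in each of the following cases.
\begin{itemize}
\item[(a)] $\cB$ consists of the nonnegative multiples of one function.
\item[(b)] $\cB=\{ae^{\kappa t}:a\ge0,\ 0\le\kappa\le L\}$, $\cF$ is one of the families~\eqref{eq:families}, and $\sum_l\int_0^\infty\varphi_{kl}\le1-L^{-1}$ for all $k$.
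\end{itemize}
\end{proposition}

\begin{remark}
For known shapes, the information matrix of~\cite{Lotz} for node $k$ is a weighted Gram matrix of $b_k$ and of the curves $f\star h_l$. It is singular as soon as two nodes have proportional mean intensities. Assumption~\ref{ass:sep} asks for positivity only in the directions that add arrows, and this can hold uniformly in $K$. No stability is needed in case (a). The empty initial history, on the other hand, is used in an essential way. For a stationary process with an unknown constant baseline all mean curves are constant, the analogue of Assumption~\ref{ass:sep} fails, and we claim nothing.
\end{remark}

\subsection{Likelihood-based inference}
The log-likelihood is a sum over nodes, so we fix $k$ and write $\lambda=\lambda_k$. For $\delta=(\delta_0,\dots,\delta_K)\in(H^1)^{K+1}$, let
\[
V_\delta(t)=\delta_0(t)+\sum_{l=1}^K\int_{[0,t)}\delta_l(t-u)\dif N_l(u).
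\]
The parameter space is $\Theta=\cB\times\cF^K$. The true parameter is $\theta=(b_k,\varphi_{k1},\dots,\varphi_{kK})$, so that $\lambda=V_\theta$. A superscript $i$ refers to the $i$-th trajectory. An \textsc{mle} $\hat\theta=(\hat b_k,\hat\varphi_{k1},\dots,\hat\varphi_{kK})$ is a global maximiser over $\Theta$ of
\[
\cL(\theta')=\sum_{i=1}^n\Big(\int_0^T\log V^i_{\theta'}\dif N^i_k-\int_0^TV^i_{\theta'}\dif t\Big).
\]
This is the likelihood of the whole sample, and not the aggregated likelihood of~\cite{Lotz}. Its Fisher information is
\[
I(\delta,\delta')=\E\int_0^T\frac{V_\delta V_{\delta'}}{\lambda}\dif t,\qquad \|\delta\|^2=I(\delta,\delta).
\]
Given a set $S\subsetneq\{1,\dots,K\}$ with complement $J$, we test
\[
\mathcal H_0:\ \varphi_{kl}=0\text{ for all }l\in J
\]
by means of $\Lambda_n=2(\sup_\Theta\cL-\sup_{\Theta_0}\cL)$, where $\Theta_0$ is the null model.

For the test only, the untested parameters must be interior points, as in~\cite{Lotz}. We call $f$ a \emph{regular point} of $\mathcal G\subset H^1$ if there is a $C^2$ map $\Psi$ from the unit ball of some $\R^j$, $j\le L$, into $\mathcal G$ with the following properties. First, $\Psi(0)=f$ and the first two derivatives of $\Psi$ are bounded by $L$. Second, $\|\Psi(u)-\Psi(u')\|_{H^1}\ge\|u-u'\|_2/L$. Third, the image of $\Psi$ contains all points of $\mathcal G$ within distance $1/L$ of $f$. The tangent space at $\Psi(u)$ is the range of $D\Psi(u)$.

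\begin{assumption}\label{ass:reg}
The baseline $b_k$ is a regular point of $\cB$, and $\varphi_{kl}$ is a regular point of $\cF$ for each $l\in S$.
\end{assumption}

In the examples, this holds when the amplitudes stay away from zero and the rates $\beta,\kappa$ stay away from the ends of their intervals.

\section{Main results}\label{sec:main}

\subsection{Optimality of the \textsc{mle}}

\begin{theorem}\label{thm:oracle}
Under Assumptions~\ref{ass:model} to~\ref{ass:sep}, let $n\ge C$, $x\ge1$ and $x+\log K\le n^{1/10}$. With probability at least $1-8e^{-x}$, for every $k$ an \textsc{mle} exists, and every \textsc{mle} satisfies
\begin{equation}\label{eq:oracle}
\sum_{l=1}^K\|\hat\varphi_{kl}-\varphi_{kl}\|_\infty^2\le C\min_{1\le s\le K}\Big\{\frac{s\log(eK/s)+x}{n}+\frac{\sigma_k(s)^2}{s}\Big\}.
\end{equation}
On the same event, if node $k$ has at most $s\ge1$ parents, then
\[
\|\hat b_k-b_k\|_\infty+\sum_{l=1}^K\|\hat\varphi_{kl}-\varphi_{kl}\|_\infty\le C\sqrt{\frac{s\,(s\log(eK/s)+x)}{n}} .
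\]
\end{theorem}

For the exact constant, take $\cB=\R_+b$ and $\cF=\R_+\Phi$, with $b$ and $\Phi$ fixed and $\int_0^T\Phi=1$. Define
\begin{equation}\label{eq:infos}
\varsigma^2=\int_0^T\frac{\Phi^2\star b}{b},\qquad
w=\Phi\star b-\frac{\int_0^T\Phi\star b}{\int_0^Tb}\,b,\qquad
\iota^2=\int_0^T\frac{w^2}{b}.
\end{equation}
On the empty network, $\iota^2$ is the information on one weight that survives aggregation, and $\varsigma^2$ is the part that aggregation discards. Both are positive. Let $\mathcal N(s,\varrho)$ be the class of networks in which all baselines equal $b$, node $k$ has at most $s$ parents, and all row and column sums of $(\alpha_{kl})$ are at most $\varrho$.

\begin{theorem}\label{thm:sharp}
Let $\cB=\R_+b$ and $\cF=\R_+\Phi$ as above, with $b>0$. Suppose that $\log K=n^{o(1)}$, $s\to\infty$, $s/K\to0$, $s\le n^{1/3}$ and $n^{-1/10}\le\varrho\to0$. Put $r_n=2s\log(K/s)/(n\varsigma^2)$. For every $\eta>0$,
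\[
\sup_{\mathcal N(s,\varrho)}\Prob\big(\|\hat\alpha_k-\alpha_k\|_2^2>(1+\eta)r_n\big)\to0,
\qquad
\inf_{\tilde\alpha}\sup_{\mathcal N(s,\varrho)}\Prob\big(\|\tilde\alpha-\alpha_k\|_2^2>(1-\eta)r_n\big)\to1,
\]
where $\hat\alpha_k$ is the \textsc{mle} and the infimum runs over all estimators.
\end{theorem}

The constant is that of the sparse Gaussian sequence model (Donoho \textit{et al.}~\cite{DJHS}). In Gaussian models, it is attained without knowledge of $s$ by procedures designed for the purpose, such as false discovery rate thresholding~\cite{ABDJ} and \textsc{slope}~\cite{SuCandes}.

\subsection{Asymptotics of the likelihood ratio test}
Let $\cT$ be the product of the tangent spaces at $\theta$ in the coordinates $\{0\}\cup S$, the other coordinates being zero. Let $\cK$ be the cone of those $\delta$ with $\delta_l\in\cF$ for $l\in J$ and $\delta_l=0$ otherwise. For a centred Gaussian linear form $G$ with covariance $I$, put
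\begin{equation}\label{eq:gauss}
\Lambda^G=\sup_{\delta\in\cT+\cK}\{2G(\delta)-I(\delta,\delta)\}-\sup_{\delta\in\cT}\{2G(\delta)-I(\delta,\delta)\}.
\end{equation}
When $\cF=\R_+\Phi$, this has a chi-bar law with $|J|$ constraints. Define $\Lambda^*$ by the same formula, with the tangent spaces taken at $\hat\theta$, and with $I$ and $G$ replaced by
\[
\hat I(\delta,\delta')=\frac1n\sum_e\frac{V_\delta V_{\delta'}}{V_{\hat\theta}^2}(e),\qquad
G^*(\delta)=\frac1{\sqrt n}\sum_e g_e\frac{V_\delta}{V_{\hat\theta}}(e).
\]
Here $e$ runs over the events of node $k$ in all trajectories, and the $g_e$ are independent standard normal variables. The tangent spaces at $\hat\theta$ are defined with probability tending to one; otherwise set $\Lambda^*=0$. The \emph{calibrated test} of level $\gamma$ rejects when $\Lambda_n$ exceeds the conditional $(1-\gamma)$-quantile of $\Lambda^*$ given the data.

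\begin{theorem}\label{thm:wilks}
Under Assumptions~\ref{ass:model} to~\ref{ass:reg}, let $s\ge1$ bound both $|S|$ and the number of parents of node $k$. Suppose that $s=n^{o(1)}$ and $\log K=n^{o(1)}$, and let $\gamma\in(0,1/2)$.
\begin{itemize}
\item[(i)] Under $\mathcal H_0$, for every $y_0>0$,
\[
\sup_{y\ge y_0}\big|\Prob(\Lambda_n\le y)-\Prob(\Lambda^G\le y)\big|\to0,
\]
and the rejection probability of the calibrated test tends to $\gamma$.
\item[(ii)] If $n\sum_{l\in J}\alpha_{kl}^2/(s\log(eK))\to\infty$, the rejection probability tends to one.
\end{itemize}
\end{theorem}

In fixed dimension, limits of the form~\eqref{eq:gauss} with unidentified parameters are studied by Andrews~\cite{Andrews} and Ekvall \textit{et al.}~\cite{Ekvall}, and calibration by Gaussian multipliers goes back to Hansen~\cite{BHansen}. Theorem~\ref{thm:wilks} allows far more parameters than events, in which case $\hat I$ is singular.

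\begin{remark}
The theorem treats one receiving node at a time. Assumption~\ref{ass:reg} also means that all absent arrows into that node are tested jointly. We do not obtain the null law for a single arrow when other absent arrows are left as nuisance parameters.
\end{remark}

\begin{theorem}\label{thm:shape}
In the setting of Theorem~\ref{thm:wilks}(i), let $\cF=\R_+\Phi$, $|S|\le L$ and $K\to\infty$.
\begin{itemize}
\item[(i)] The mean $d=\E\Lambda^G$ satisfies $c\log K\le d\le C\log K$ for large $K$, and
\[
\sqrt{\Lambda_n}-\sqrt d\ \longrightarrow\ \mathcal N(0,1)\quad\text{in law}.
\]
\item[(ii)] Suppose further that $S=\emptyset$, that the network is empty, and that all baselines equal $b$, with $\cB=\R_+b$. Then, with the notation~\eqref{eq:infos},
\[
\sqrt{\Lambda_n}=\frac{\varsigma}{\iota}\sqrt{2\log K}+\Xi_n+o_\Prob(1),\qquad
\Xi_n=\frac1{\iota\sqrt n}\int_0^T\frac wb\dif\Big(\sum_{i=1}^nN^i_k\Big).
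\]
\end{itemize}
\end{theorem}

For comparison, $K$ orthogonal constraints give $d=K/2$. Goldstein \textit{et al.}~\cite{GNP} prove that chi-bar laws with a large mean are asymptotically normal. Part (i) identifies the order of the mean and shows that the limiting variance is the same for all networks. In part (ii), $\Xi_n$ depends on the data only through the aggregated process of~\cite{Lotz}. By the next result, aggregation loses nothing in the maximin sense.

\begin{corollary}\label{cor:maximin}
In the setting of Theorem~\ref{thm:shape}(ii), fix $u>0$. Consider the alternatives that give node $k$ weights $\alpha_{kl}\ge0$ with $\sqrt n\sum_l\alpha_{kl}\to u$ and multiply its baseline by $1+O(n^{-1/2})$. Against each of them, the power of the calibrated test tends to $\Prob(\mathcal N(\iota u,1)>z_{1-\gamma})$, where $z_{1-\gamma}$ is the normal quantile. No test of asymptotic level $\gamma$ has a larger limiting power against all of them.
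\end{corollary}

\section{Preparation for the proofs}\label{sec:prep}

Assumptions~\ref{ass:model} and~\ref{ass:truth} are in force from now on, and so is Assumption~\ref{ass:sep} except in the appendix. Call a function \emph{tame} if $\|f\|_{H^1}\le L\|f\|_2$. On tame functions the $L^1$, $L^2$, $L^\infty$ and $H^1$ norms are equivalent. Discarding a short interval next to $T$ shows that they also satisfy
\begin{equation}\label{eq:edge}
\int_0^T(T-u)|f(u)|^j\dif u\ge c\|f\|_2^j,\qquad j=1,2.
\end{equation}
Since $0\in\cF$, every kernel is tame, and $\varphi_{kl}\le C\alpha_{kl}$.

For $f=(f_1,\dots,f_K)$, write $N(f)=\sum_l\int f_l\dif N_l$. Norms and inner products of such $f$ are taken on $\{1,\dots,K\}\times[0,T]$. Define
\[
(Bf)_l(u)=\sum_j\int_u^T\varphi_{jl}(t-u)f_j(t)\dif t .
\]

\begin{lemma}\label{lem:linear}
We have $L^{-1}\le h_l\le C$. For bounded $f$ and $p\ge1$,
\[
\Var N(f)=\big\langle h,((\mathrm{Id}-B)^{-1}f)^2\big\rangle\asymp\|f\|_2^2,\qquad
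\|N(f)-\E N(f)\|_{L^p}\le Cp\,(\|f\|_2+\|f\|_\infty).
\]
\end{lemma}

\begin{proof}
Weight the norms by $e^{C_0t}$, with $C_0$ large. By the bounds on row and column sums, $B$ has norm at most $1/4$ on the weighted $L^1$ and $L^\infty$ spaces, hence also on the weighted $L^2$ space. Write $\mathbf b=(b_l)$. The equation $h=\mathbf b+B^*h$ bounds $h$. With $g=(\mathrm{Id}-B)^{-1}f$,
\[
\sum_l\int g_l\,(\dif N_l-\lambda_l\dif t)=N(f)-\langle\mathbf b,g\rangle,
\]
which gives the variance.

If $\|f\|_\infty\le c$, Picard iteration solves $v=f+B(e^v-1)$ with $\|v\|_\infty\le\log2$ and $\|v\|_2\le C\|f\|_2$. The exponential supermartingale associated with $v$ gives $\log\E e^{N(f)}\le\langle\mathbf b,e^v-1\rangle$. The right-hand side equals $\langle h,e^v-1-v+f\rangle$. Hence $\log\E e^{N(f)-\E N(f)}\le C\|f\|_2^2$. Apply this to $\pm cf/(\|f\|_2+\|f\|_\infty)$ to obtain the moments.
\end{proof}

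Call $\delta$ tame if all its coordinates are. Put
\[
m_\delta=\E V_\delta=\delta_0+\sum_{l\ge1}\delta_l\star h_l,\qquad
|\delta|_1=\sum_{l\ge0}\|\delta_l\|_{H^1},\qquad
|\delta|_2^2=\sum_{l\ge1}\|\delta_l\|_{H^1}^2,
\]
and note that $\|m_\delta\|_{H^1}\le C|\delta|_1$. With $r_\delta=V_\delta/\lambda$ and $\chi(r)=\min(r^2,1)$, define
\[
\cS(\delta)=\int_0^Tr_\delta\,(\dif N_k-\lambda\dif t),\qquad
Z(\delta)=\frac1{\sqrt n}\sum_i\cS^i(\delta),\qquad
Q(\delta)=\int_0^T\chi(r_\delta)\dif N_k .
\]
The function $\omega(r)=r-\log(1+r)$ satisfies $\omega\ge\chi/4$, and
\begin{equation}\label{eq:ell}
\ell(\delta):=\cL(\theta+\delta)-\cL(\theta)=\sqrt nZ(\delta)-\sum_i\int_0^T\omega(r^i_\delta)\dif N^i_k .
\end{equation}

\begin{lemma}\label{lem:norm}
For every $\delta$, $\|\delta\|\le C(\|m_\delta\|_2+|\delta|_2)\le C|\delta|_1$. If $\delta$ is tame, then
\[
\|\delta\|^2\asymp\E\int V_\delta^2\dif t\asymp\|m_\delta\|_2^2+|\delta|_2^2 .
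\]
If moreover $|\delta|_1\le R$, then $\E Q(\delta)\ge c_R\|\delta\|^2$.
\end{lemma}

\begin{proof}
Let $v(t)=|m_\delta(t)|+|\delta|_2$. Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:four}
\|V_\delta(t)\|_{L^4}\le Cv(t),\qquad\|\lambda(t)\|_{L^4}\le C .
\end{equation}
Together with $\lambda\ge1/L$, this proves the upper bounds. Lemma~\ref{lem:linear} also gives $\int\Var V_\delta(t)\dif t\asymp\sum_{l\ge1}\int(T-u)\delta_l(u)^2\dif u$. For tame $\delta$ it follows from~\eqref{eq:edge} that $\E\int V_\delta^2\asymp\int v^2$.

For any positive process $W$, Cauchy--Schwarz gives
\[
\Big(\E\int V_\delta^2\Big)^2\le\E\int\frac{V_\delta^2}{W}\cdot\E\int V_\delta^2W .
\]
Take $W=\lambda$, and then $W=(\lambda+|V_\delta|)^2$. By~\eqref{eq:four}, the last factor is at most $C\int v^2$ in the first case and $C_R\int v^2$ in the second. Both lower bounds follow, since $\chi(r_\delta)\lambda\ge L^{-1}V_\delta^2/(\lambda+|V_\delta|)^2$.
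\end{proof}

The next lemma takes the place of a penalty.

\begin{lemma}\label{lem:cone}
Let $|S|\le s$ with $s\ge1$, and let $\delta$ be tame. Suppose that $\delta_0=t(b-b_k)$ for some $t>0$ and $b\in\cB$, and that $\delta_l=f_l-g_l$ with $f_l\in\cF$ for every node $l\notin S$. Then
\[
|\delta|_1\le C\Big(\sqrt s\,\|\delta\|+\sum_{l\notin S}\|g_l\|_2\Big).
\]
\end{lemma}

\begin{proof}
Apply Assumption~\ref{ass:sep} to the kernels $f_l/t$, $l\notin S$, and multiply by $t$. This gives
\[
L^{-1}\sum_{l\notin S}\|f_l\|_2\le\Big\|m_\delta-\sum_{l\in S}\delta_l\star h_l+\sum_{l\notin S}g_l\star h_l\Big\|_2
\le\|m_\delta\|_2+C\sqrt s\,|\delta|_2+C\sum_{l\notin S}\|g_l\|_2 .
\]
With Lemma~\ref{lem:norm}, this bounds $\sum_{l\ge1}\|\delta_l\|_2$. The identity $\delta_0=m_\delta-\sum_{l\ge1}\delta_l\star h_l$ then bounds $\|\delta_0\|_2$. Tameness converts these bounds into $H^1$ bounds.
\end{proof}

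We use the following form of Adamczak's inequality~\cite[Theorem 4]{Adam}. Let $X_1,\dots,X_n$ be independent, and let $U=\sup_f|\sum_if(X_i)|$ over a countable class of centred functions. Put $v^2=\sup_f\sum_i\E f(X_i)^2$. For $j\in\{2,4\}$, let $D$ be the Orlicz $\psi_{1/j}$ norm of $\max_i\sup_f|f(X_i)|$. Then
\begin{equation}\label{eq:adam}
\Prob\big(U>2\E U+Cv\sqrt y+CDy^j\big)\le4e^{-y},\qquad y\ge1 .
\end{equation}
All our classes are continuously indexed by separable sets, so they reduce to countable ones.

In particular, let the $X_i$ be i.i.d. centred elements of a separable Hilbert space, whose norms have $\psi_{1/4}$ norm at most $C$. Then $D\le C\log^4n$, and integrating~\eqref{eq:adam} gives
\begin{equation}\label{eq:hilbert}
\Big(\E\Big\|n^{-1/2}\sum_iX_i\Big\|^p\Big)^{1/p}\le C\sqrt p,\qquad 2\le p\le4n^{1/10}.
\end{equation}

At an event $e$ of node $k$, write $r_\delta(e)=\sum_{l\ge0}\langle\delta_l,\xi_{e,l}\rangle_{H^1}$. Then $\|\xi_{e,l}\|_{H^1}\le C(1+N_l(T))$, with the convention $N_0=0$. Likewise,
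\begin{equation}\label{eq:riesz}
\cS(\delta)=\sum_{l\ge0}\langle\delta_l,X_l\rangle_{H^1},\qquad \E X_l=0,\qquad \|X_l\|_{H^1}\le C(1+N_k(T))(1+N_l(T)).
\end{equation}
By Lemma~\ref{lem:linear} the counts $N_l(T)$ have bounded $\psi_1$ norms, so~\eqref{eq:hilbert} applies to each $X_l$.

Write $U\prec U'$, or $U=O_\prec(U')$, if $\Prob(|U|>n^\eta U')\to0$ for every $\eta>0$. Let $I_n(\delta,\delta')=n^{-1}\sum_i\int r^i_\delta r^i_{\delta'}\dif N^i_k$.

\begin{lemma}\label{lem:uniform}
If $\log K=n^{o(1)}$, then simultaneously for all $\delta,\delta',i,t$,
\[
|r^i_\delta(t)|\prec|\delta|_1,\qquad|Z(\delta)|\prec|\delta|_1,\qquad|(I_n-I)(\delta,\delta')|\prec n^{-1/2}|\delta|_1|\delta'|_1 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\max_{i,l}N^i_l(T)\prec1$. For the others, apply~\eqref{eq:hilbert} to $X_l$ and to the centred version of $\sum_e\xi_{e,l}\otimes\xi_{e,l'}$, the sum being over one trajectory. Take $p=2\log(nK)$ and use a union bound.
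\end{proof}

\section{Proof of the optimality of the \textsc{mle}}\label{sec:est}

\subsection{Technical results}

\begin{proposition}\label{prop:decay}
Let $n,x,K$ be as in Theorem~\ref{thm:oracle}. Fix $k$, $s\in\{1,\dots,K\}$ and $\epsilon>0$ such that
\[
\frac{s\log(eK/s)+x}{n}+\frac{\sigma_k(s)^2}{s}\le\epsilon^2\le c .
\]
With probability at least $1-8e^{-x}/K$,
\begin{equation}\label{eq:decay}
\cL(\theta')-\cL(\theta)\le Cn\epsilon^2-cn\epsilon\,\|\theta'-\theta\|\qquad\text{for all }\theta'\in\Theta .
\end{equation}
\end{proposition}

\begin{proof}
Let $\rho=A\epsilon\le1$, where the constant $A\ge1$ is chosen at the end. Until then, constants do not depend on $A$. Let
\[
\mathcal D=\{\delta=t(\theta'-\theta):\ \theta'\in\Theta,\ 0<t\le1,\ \|\delta\|\le\rho\}.
\]
Its elements are tame. Apply Lemma~\ref{lem:cone} with $g_l=t\varphi_{kl}$, first to the set of the $s$ largest weights and then to the empty set. With Lemma~\ref{lem:norm}, we obtain on $\mathcal D$
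\begin{equation}\label{eq:D}
|\delta|_2\le C\rho,\qquad|\delta|_1\le C\sqrt s\rho,\qquad|\delta|_1\le C,\qquad\E Q(\delta)\ge c\|\delta\|^2 .
\end{equation}

\emph{The score.} Put $z_l=\|n^{-1/2}\sum_iX^i_l\|_{H^1}$. Let $z^\sharp$ be the Euclidean norm of the $s$ largest among $z_1,\dots,z_K$. The other $z_l$, $l\ge1$, are at most $z^\sharp/\sqrt s$. Hence~\eqref{eq:D} gives $|Z(\delta)|\le C\rho(\sqrt s\,z_0+z^\sharp)$. With $p=2\log(eK/s)$, inequality~\eqref{eq:hilbert} gives
\[
\E z^\sharp\le\sqrt s\,\Big(s^{-1}\sum_{l\geq 1}\E z_l^p\Big)^{1/p}\le C\sqrt{sp}.
\]
Therefore
\begin{equation}\label{eq:width}
\E\sup_{\mathcal D}\Big|\sum_i\cS^i(\delta)\Big|\le C\rho\sqrt{ns\log(eK/s)} .
\end{equation}

\emph{The curvature.} By symmetrisation, and since $0\in\mathcal D$,
\[
\E\sup_{\mathcal D}\Big|\sum_i(Q^i-\E Q)(\delta)\Big|\le C\,\E\sup_{\mathcal D}\sum_ig_iQ^i(\delta),
\]
where the $g_i$ are independent standard normal variables. As $\chi$ is $2$-Lipschitz,
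\[
(Q(\delta)-Q(\delta'))^2\le4N_k(T)\sum_er_{\delta-\delta'}(e)^2 .
\]
Conditionally on the data, the Sudakov--Fernique inequality thus allows us to replace $g_iQ^i(\delta)$ by $2N^i_k(T)^{1/2}\sum_eg_{i,e}r^i_\delta(e)$. This is a centred linear form in $\delta$. Its $l$-th coefficient has norm at most $CN_k^i(T)^{1/2}(1+N^i_l(T))\sum_e|g_{i,e}|$, whose $L^p$ norm is at most $Cp^3$. The proof of~\eqref{eq:width} therefore applies and gives the same bound.

\emph{Deviations.} On $\mathcal D$ we have $\E\cS(\delta)^2=\|\delta\|^2\le\rho^2$. Since $\chi(r)\le|r|$,
\[
\E Q(\delta)^2\le2\|\delta\|^2+2\E\Big(\int|V_\delta|\dif t\Big)^2\le C\rho^2 .
\]
Both $|\cS^i(\delta)|$ and $Q^i(\delta)$ are at most $C\sqrt s\rho\,(1+\max_lN^i_l(T))^2$. So~\eqref{eq:adam} applies with $j=2$ and $D\le C\sqrt s\rho\log^2(nK)$. Take $y=x+\log K$. Then $Dy^2\le C\sqrt s\rho\,n^{2/5}$, and $\log K\le s\log(eK/s)$. With probability at least $1-8e^{-x}/K$, both suprema are therefore at most $Cn\rho\epsilon$. By~\eqref{eq:ell} and~\eqref{eq:D},
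\[
\ell(\delta)\le Cn\rho\epsilon-cn\|\delta\|^2\qquad\text{on }\mathcal D .
\]
Choose $A$ so that the right-hand side is at most $-cn\rho^2/2$ when $\|\delta\|=\rho$. If $\delta=\theta'-\theta$ has $\|\delta\|>\rho$, the concavity of $t\mapsto\ell(t\delta)$ gives $\ell(\delta)\le-cn\rho\|\delta\|/2$. The two cases together give~\eqref{eq:decay}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
For each $k$, let $\epsilon^2$ be the minimum in~\eqref{eq:oracle}. The choice $s=\min(K,\lceil\sqrt n\rceil)$ shows that $\epsilon^2\le Cn^{-2/5}$. So Proposition~\ref{prop:decay} applies, and we take a union bound over $k$. By~\eqref{eq:decay}, $\cL(\theta')\ge\cL(\theta)$ implies $\|\theta'-\theta\|\le C\epsilon$. Lemmas~\ref{lem:norm} and~\ref{lem:cone} turn this into the two stated bounds.

Bounded closed subsets of $\cB$ and $\cF$ are compact, by Assumption~\ref{ass:model} and the compact embedding of $H^1$ in $L^2$. Since $\cL$ is upper semicontinuous, it attains its maximum.\qed

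\subsection{Proof of Theorem~\ref{thm:sharp}}
Let
\[
Y_l(t)=\int_{[0,t)}\Phi(t-u)\dif N_l(u)-\Phi\star h_l(t),\qquad
\zeta_l=\frac1{\sqrt n}\sum_i\int_0^T\frac{Y^i_l}{\lambda^i}(\dif N^i_k-\lambda^i\dif t).
\]
If $\delta_l=a_l\Phi$ for $l\ge1$ and $\delta_0\in\R b$, then $V_\delta=m_\delta+\sum_la_lY_l$. On $\mathcal N(s,\varrho)$, the $L^2$ operator norm of $B$, $\|h_l-b\|_\infty$ and $\|\lambda(t)-b(t)\|_{L^2}$ are all $O(\varrho)$. By~\eqref{eq:four} and the variance formula of Lemma~\ref{lem:linear}, uniformly,
\begin{equation}\label{eq:weak}
\|\delta\|^2=(1+o(1))\Big(\int\frac{m_\delta^2}{b}+\varsigma^2\|a\|_2^2\Big),\qquad\Var\zeta_l=\varsigma^2+o(1).
\end{equation}

\emph{Upper bound.} Let $\delta=\hat\theta-\theta$ and $a=\hat\alpha_k-\alpha_k$. Lemma~\ref{lem:cone} and Proposition~\ref{prop:decay} give $|\delta|_1\le C\sqrt s\|\delta\|\prec s/\sqrt n$. The derivative of $t\mapsto\ell(t\delta)$ at $t=1$ is nonnegative. By Lemma~\ref{lem:uniform} it follows that
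\begin{equation}\label{eq:basic}
Z(\delta)\ge\frac1{\sqrt n}\sum_e\frac{r_\delta^2}{1+r_\delta}(e)=(1+o_\Prob(1))\sqrt n\,\|\delta\|^2 .
\end{equation}
Let $S$ be the set of parents and $\tau=(1+\eta)\varsigma\sqrt{2\log(K/s)}$. Since $a_l\ge0$ outside $S$,
\begin{equation}\label{eq:shift}
Z(\delta)\le z_0\|m_\delta\|_{H^1}+\tau\Big|\sum_la_l\Big|+\|a\|_2\Big(\sum_{l\in S}(\zeta_l-\tau)^2+\sum_{l\notin S}(\zeta_l-\tau)_+^2\Big)^{1/2}.
\end{equation}
Such a shift by $\tau$ is the usual device for bounding statistical dimensions~\cite{ALMT}. The first term is $O_\Prob(\sqrt s)\|\delta\|$. For the second, note that
\[
\int m_\delta\frac wb=\iota^2\sum_la_l+O(\varrho|\delta|_1).
\]
Hence $|\sum_la_l|=O(1+\varrho\sqrt s)\|\delta\|=o(\sqrt s)\|\delta\|$.

For the third term, truncate the summands of $\zeta_l$ at $n^{1/10}$ and use Bernstein's inequality. For large $n$ and $1\le y\le n^{1/10}$,
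\[
\Prob(\zeta_l>y)\le\exp\Big(-\frac{y^2}{2(1+\eta)\varsigma^2}\Big)+e^{-n^c}.
\]
Since $\E\zeta_l^4\le C$, this gives $\sum_l\E(\zeta_l-\tau)_+^2=O(K(s/K)^{1+\eta})+o(1)=O(s)$. Also $\sum_{l\in S}\zeta_l^2=O_\Prob(s)$. The square root in~\eqref{eq:shift} is therefore at most $\sqrt s\,\tau+O_\Prob(\sqrt s)$.

As $\tau\to\infty$, relations~\eqref{eq:weak} to~\eqref{eq:shift} yield $\sqrt n\|\delta\|\le(1+o_\Prob(1))\sqrt s\,\tau/\varsigma$. Using~\eqref{eq:weak} once more, $\|a\|_2^2\le((1+\eta)^2+o_\Prob(1))r_n$. Since $\eta$ is arbitrary, the first assertion follows.

\emph{Lower bound.} Let all rows other than $k$ be empty. Form $s$ disjoint blocks of $M=\lfloor(K-1)/s\rfloor$ nodes other than $k$. In each block, choose one parent of $k$ uniformly and independently, and give it the weight $a_*$ defined by $n\varsigma^2a_*^2=2(1-\eta)\log M$. For large $n$ these networks lie in $\mathcal N(s,\varrho)$.

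Fix a block and condition on the choices in the others. Let $\Prob_j$ be the law of the data when $j$ is chosen. Let $\bar\Prob$ be the law when every node of the block has weight $a_*/M$. The difference $\delta$ of the two parameters has $m_\delta=0$ and $|\delta|_1\le Ca_*$. By~\eqref{eq:ell}, Lemma~\ref{lem:uniform} and~\eqref{eq:weak}, uniformly under $\Prob_j$,
\[
\log\frac{\dif\Prob_j}{\dif\bar\Prob}=(1-\eta+o_\Prob(1))\log M .
\]
Let $v\in\R^M$ be the restriction of $\tilde\alpha/a_*$ to the block, and let $A_j=\{\|v-e_j\|_2^2\le1-\eta\}$, where $e_j$ is the $j$-th basis vector. On $A_j$ we have $v_j\ge(\|v\|_2^2+\eta)/2\ge\sqrt\eta\|v\|_2$ and $v\neq0$. So at most $1/\eta$ of these events occur together. Consequently
\[
\frac1M\sum_j\Prob_j(A_j)\le o(1)+M^{-\eta/2}\sum_j\bar\Prob(A_j)\to0 .
\]
The proportion of blocks with squared error at most $(1-\eta)a_*^2$ thus tends to zero in probability under the prior, uniformly over estimators. The total error is at least $((1-\eta)^2-o_\Prob(1))r_n$, which proves the second assertion.\qed

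\section{Proof of the weak convergence of the likelihood ratio}\label{sec:lr}

\subsection{Technical results}
We use three results of Chernozhukov, Chetverikov \& Kato, in the following special forms.
\begin{itemize}
\item[(G1)] Consider $n$ i.i.d. centred vectors in $\R^p$ with unit variances, whose sup-norm has fourth moment $n^{o(1)}$, and let $\log p\le n^{1/50}$. The Kolmogorov distance between the largest coordinate of their normalised sum and that of the Gaussian vector with the same covariance tends to zero~\cite[Proposition 2.1]{CCK17}.
\item[(G2)] Consider two centred Gaussian vectors in $\R^p$, one with unit variances, whose covariances differ entrywise by at most $\Delta$. The Kolmogorov distance between their maxima is at most $C\Delta^{1/3}(1\vee\log(p/\Delta))^{2/3}$~\cite[Theorem 2]{CCK15}.
\item[(G3)] If $U$ is the almost surely finite supremum of a separable centred Gaussian process with unit variances, then $\Prob(|U-y|\le\eta)\le4\eta(1+\E U)$ for all $y$ and $\eta>0$~\cite[Theorem 2.1]{CCK14}.
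\end{itemize}

We work under the hypotheses of Theorem~\ref{thm:wilks}, without yet assuming $\mathcal H_0$. Tangent vectors are limits of rescaled differences, so they are tame, and Lemma~\ref{lem:cone} passes to the limit:
\begin{equation}\label{eq:tcone}
|\delta|_1\le C\sqrt s\,\|\delta\|\qquad\text{on }\cT+\cK .
\end{equation}
Let $P\delta$ be the residual of the $I$-orthogonal projection of $\delta$ on $\cT$. By~\eqref{eq:tcone} and Lemma~\ref{lem:norm},
\begin{equation}\label{eq:P}
|P\delta|_1\le C\sqrt s\,|\delta|_1\ \text{ for all }\delta,\qquad
|\delta|_1\le|P\delta|_1\le C\sqrt s\,\|P\delta\|\ \text{ for }\delta\in\cK .
\end{equation}
For a linear form $W$, put
\[
F(W)=\sup_{\delta\in\cK,\ |\delta|_1=1}\frac{W(P\delta)}{\|P\delta\|}.
\]
By Pythagoras' theorem, expression~\eqref{eq:gauss} with $W$ in place of $G$ equals $F(W)_+^2$.

The coefficients of $G$ are Gaussian elements of $H^1$ whose second moments are bounded, by~\eqref{eq:riesz}. Hence
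\begin{equation}\label{eq:Gbound}
|G(\delta)|\prec|\delta|_1\ \text{ uniformly},\qquad\E F(G)_+^2\le Cs\log(eK).
\end{equation}

\begin{lemma}\label{lem:maurey}
For large $n$, there is a deterministic finite set $\mathcal U\subset\{\delta\in\cK:|\delta|_1=1\}$ with $\log|\mathcal U|\le n^{1/50}$ and the following property. If $|W(\delta)|\prec|\delta|_1$ uniformly in $\delta$, then
\[
0\le F(W)-\max_{\delta\in\mathcal U}\frac{W(P\delta)}{\|P\delta\|}\prec n^{-1/200}.
\]
\end{lemma}

\begin{proof}
An $H^1$ ball of radius $\rho$ is covered by $C$ balls of $L^2$ of radius $\rho/(4L)$. By Assumption~\ref{ass:model}, each of them meets $\cF$ in a set of $H^1$ diameter at most $\rho/2$. By iteration, the unit sphere of $\cF$ in $H^1$ has a $(1/q)$-net with at most $(Cq)^C$ points. Take $q=\lceil n^{1/100}\rceil$.

We use Maurey's sampling argument~\cite{Pisier}. Let $\delta\in\cK$ with $|\delta|_1=1$. Draw $q$ independent indices with probabilities $\|\delta_l\|_{H^1}$, and let $q_l$ be the number of draws of $l$. Define $\delta'_l=(q_l/q)\,\delta_l/\|\delta_l\|_{H^1}$ for the indices drawn, and $\delta'_l=0$ otherwise. Then $\delta'\in\cK$ even if $\cF$ is not convex, $|\delta'|_1=1$, and $\delta'$ has mean $\delta$. With $y=\sup_{|u|_1\le1}|W(Pu)|\prec1$, the mean squares of $W(P(\delta'-\delta))$ and $\|P(\delta'-\delta)\|$ under this sampling are at most $y^2/q$ and $C/q$. Some draw achieves both bounds up to a factor $3$.

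Now replace each of the unit functions drawn by its nearest net point, which moves $\delta'$ by at most $1/q$ in $|\cdot|_1$. All vectors obtained in this way lie in a fixed set $\mathcal U$ with $\log|\mathcal U|\le Cq\log(Kq)$. By~\eqref{eq:P} the denominators are at least $c/\sqrt s$, so the ratio has changed by $O_\prec(q^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wilks}}

\emph{First step: quadratic approximation.} Assume $\mathcal H_0$ and fix a small $\eta>0$. Apply Proposition~\ref{prop:decay} with $x=\log n$, together with Lemma~\ref{lem:cone}. With probability tending to one, both suprema in $\Lambda_n$ can be restricted to $\delta=\sqrt n(\theta'-\theta)$ with $|\delta|_1\le n^\eta$. The same holds for the suprema of $2Z(\delta)-\|\delta\|^2$ over $\cT+\cK$ and over $\cT$. Indeed, by~\eqref{eq:tcone} and Lemma~\ref{lem:uniform}, this criterion is nonnegative only when $|\delta|_1\prec1$.

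For $|\delta|_1\le2n^\eta$, formula~\eqref{eq:ell} and Lemma~\ref{lem:uniform} give
\begin{equation}\label{eq:lan}
2\ell(\delta/\sqrt n)=2Z(\delta)-\|\delta\|^2+O_\prec(n^{-1/2+3\eta}).
\end{equation}
Apply Taylor's formula to the charts of Assumption~\ref{ass:reg}. Every point of $\sqrt n(\Theta-\theta)$ with $|\delta|_1\le n^\eta$ is within $Cn^{-1/2+2\eta}$ of $\cT+\cK$ for $|\cdot|_1$, and conversely. The same is true of $\sqrt n(\Theta_0-\theta)$ and $\cT$. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:LF}
\Lambda_n=F(Z)_+^2+O_\prec(n^{-1/2}).
\end{equation}

\emph{Second step: Gaussian approximation.} The variables $\cS(P\delta)/\|P\delta\|$, $\delta\in\mathcal U$, have unit variance. By~\eqref{eq:riesz} and~\eqref{eq:P}, they are bounded by $C\sqrt s\,(1+\max_lN_l(T))^2$. So (G1) compares the maxima over $\mathcal U$ for $Z$ and for $G$. Lemma~\ref{lem:maurey} applies to both forms. By (G3) and~\eqref{eq:Gbound}, the probability that $F(G)$ lies in an interval of length $n^{-1/300}$ tends to zero uniformly. Hence the Kolmogorov distance between $F(Z)$ and $F(G)$ tends to zero. With~\eqref{eq:LF} and (G3) again, this proves the display in (i).

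\emph{Third step: calibration.} This step does not use $\mathcal H_0$. Theorem~\ref{thm:oracle} gives $|\hat\theta-\theta|_1\prec n^{-1/2}$, so that $V_{\hat\theta}/\lambda=1+O_\prec(n^{-1/2})$ uniformly. Thus $\hat I$ satisfies the same bound as $I_n$ in Lemma~\ref{lem:uniform}. The coefficients of $G^*$ are conditionally Gaussian with second moments $O_\prec(1)$, uniformly in $l$. Hence $|G^*(\delta)|\prec|\delta|_1$.

The charts provide a linear map $A$ that sends $\cT$ onto the tangent space at $\hat\theta$, fixes the coordinates in $J$, and satisfies $|A\delta-\delta|_1\prec n^{-1/2}|\delta|_1$. On $\cT+\cK$,
\[
2G^*(A\delta)-\hat I(A\delta,A\delta)=2G^*(\delta)-\|\delta\|^2+O_\prec\big(n^{-1/2}(|\delta|_1+|\delta|_1^2)\big).
\]
By~\eqref{eq:tcone}, only $|\delta|_1\prec1$ matters in the suprema. Therefore $\Lambda^*=F(G^*)_+^2+O_\prec(n^{-1/2})$. Repeating the second step with (G2) in place of (G1), we get
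\[
\sup_{y\ge y_0}\big|\Prob(\Lambda^*\le y\mid\text{data})-\Prob(\Lambda^G\le y)\big|\to0\quad\text{in probability}.
\]
The variable $F(G)$ has a continuous law and dominates a standard normal variable. Its quantiles of any fixed order above $1/2$ are thus bounded away from zero. For every small $\eta>0$, the critical value consequently lies between the quantiles of $\Lambda^G$ of orders $1-\gamma-\eta$ and $1-\gamma+\eta$, with probability tending to one. This completes the proof of (i).

\emph{Fourth step: power.} By the third step and~\eqref{eq:Gbound}, the critical value is $O_\Prob(s\log(eK))$. Apply~\eqref{eq:decay} with $n\epsilon^2=s\log(eK)+x$ and $x$ fixed. Every $\theta'\in\Theta_0$ has $\|\theta'-\theta\|^2\ge c\sum_{l\in J}\alpha_{kl}^2$. So, with probability at least $1-8e^{-x}$,
\[
\Lambda_n\ge cn\epsilon\Big(\sum_{l\in J}\alpha_{kl}^2\Big)^{1/2}-Cn\epsilon^2 .
\]
Since $x$ is arbitrary, (ii) follows.\qed

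\subsection{Proof of Theorem~\ref{thm:shape}}
For $a\in\R^J$, let $\delta(a)$ have coordinates $a_l\Phi$ on $J$ and zero elsewhere, and put $v(a)=P\delta(a)$. Let $x(a)$ be the residual of the $L^2$ projection of $\sum_la_l\Phi\star h_l$ on the tangent space of $\cB$ at $b_k$. Lemma~\ref{lem:norm} and $|S|\le L$ give
\begin{equation}\label{eq:equiv}
\|v(a)\|\asymp\|a\|_2+\|x(a)\|_2,\qquad\|x(a)\|_{H^1}\le C\sum_l|a_l| .
\end{equation}
Let $g$ be a standard Gaussian vector of the Euclidean space $v(\R^J)$. Let $\Pi=v(a(g))$ be its projection on the polyhedral cone $v(\R_+^J)$. Then $\Lambda^G$ has the law of $\|\Pi\|^2$.

The bound $d\le C\log K$ is~\eqref{eq:Gbound}. By~\eqref{eq:equiv}, the generators of the cone have bounded norms and mutual distances at least $c$. Sudakov's minoration then gives $d\ge c\log K$.

We claim that
\begin{equation}\label{eq:super}
\E\|\Pi-\E\Pi\|^2=o(d).
\end{equation}
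The map $g\mapsto\Pi$ is $1$-Lipschitz, and its derivative is almost everywhere an orthogonal projection. By Gaussian integration by parts, the mean trace of this derivative is $\E\langle g,\Pi\rangle=d$. From~\eqref{eq:equiv}, Poincar\'e's inequality and~\eqref{eq:P}, we deduce
\[
\sum_l\E\|\nabla a_l\|^2\le Cd,\qquad\Var a_l\le C,\qquad\E\Big(\sum_la_l\Big)^2\le Cd .
\]
As in Falik \& Samorodnitsky~\cite{FS}, Jensen's inequality and the logarithmic Sobolev inequality give
\[
\E a_l^2\,\log\frac{\E a_l^2}{(\E a_l)^2}\le\operatorname{Ent}(a_l^2)\le2\E\|\nabla a_l\|^2 .
\]
The indices with $\E a_l^2\ge\sqrt d\,(\E a_l)^2$ therefore contribute at most $Cd/\log d$ to $\sum_l\Var a_l$. For the other indices,
\[
\Var a_l\le\min\big(C,\sqrt d\,(\E a_l)^2\big)\le Cd^{1/4}\E a_l ,
\]
and their total contribution is at most $Cd^{3/4}$.

Next, expand $x(a(g))$ in the cosine basis of $L^2[0,T]$. Each coefficient is a $C$-Lipschitz function of $g$, so it has variance at most $C$. By the $H^1$ bound in~\eqref{eq:equiv}, the coefficients beyond the first $j$ have total mean square at most $Cd/j^2$. Taking $j=\lceil d^{1/3}\rceil$ and using~\eqref{eq:equiv} proves~\eqref{eq:super}.

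It follows that $\|\E\Pi\|^2\sim d$. The gradient of $\|\Pi\|^2$ is $2\Pi$, so Poincar\'e's inequality gives
\[
\Var\big(\|\Pi\|^2-2\langle\E\Pi,g\rangle\big)\le4\E\|\Pi-\E\Pi\|^2=o(d).
\]
Thus $(\Lambda^G-d)/(2\sqrt d)$ converges in law to $\mathcal N(0,1)$, and so does $\sqrt{\Lambda^G}-\sqrt d$. Theorem~\ref{thm:wilks} transfers this to $\Lambda_n$ and proves (i).

In case (ii), $V_{v(a)}=w\sum_la_l+\sum_la_lY_l$, and the $Y_l$ are independent. Hence
\[
F(Z)=\sup_{a\ge0,\ \sum_la_l=1}\frac{\iota\,\Xi_n+\sum_la_l\zeta_l}{(\iota^2+\varsigma^2\|a\|_2^2)^{1/2}},
\]
where the $\zeta_l$ are uncorrelated with variance $\varsigma^2$. Let $q=\lceil\log K\rceil$. Both $\max_l\zeta_l$ and the average of the $q$ largest $\zeta_l$ equal $\varsigma\sqrt{2\log K}+o_\Prob(1)$. Indeed, this is true for independent Gaussian variables, and (G1) transfers it when applied to the normalised sums over sets of size $1$ or $q$.

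For an upper bound on $F(Z)$, use $\max_l\zeta_l$ in the numerator and $\iota$ in the denominator. For a lower bound, take $a$ uniform on the $q$ largest coordinates, which makes the denominator $\iota+O(1/q)$. The two bounds agree up to $o_\Prob(1)$, and~\eqref{eq:LF} gives (ii).\qed

\subsection{Proof of Corollary~\ref{cor:maximin}}
Under the null, $\Xi_n$ is asymptotically standard normal. By Theorem~\ref{thm:shape}(ii) and the calibration step above, the calibrated test agrees with the test $\{\Xi_n>z_{1-\gamma}\}$ with probability tending to one.

For each of the alternatives, $\delta=\sqrt n(\theta'-\theta)$ has $|\delta|_1=O(1)$. Expansion~\eqref{eq:lan} and Lyapunov's central limit theorem give local asymptotic normality along subsequences, hence contiguity. The covariance of $Z(\delta)$ and $\Xi_n$ is $\iota^{-1}\int m_\delta w/b$, which tends to $\iota u$. Le Cam's third lemma gives the stated power.

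Finally, take $\delta=v(a)$ with $a_l=u/K$ for all $l$. This is one of the alternatives, and its log-likelihood ratio is $\iota u\,\Xi_n-\iota^2u^2/2+o_\Prob(1)$. By the Neyman--Pearson lemma, no test of asymptotic level $\gamma$ does better against it.\qed

\appendix
\section{On the assumptions}

\subsection{Assumption~\ref{ass:model} for the examples}
The difference of two members of one of the families solves a linear differential equation of order at most four, with constant coefficients in a compact set. For the power kernels, use the variable $\log(1+t)$. On the compact set of coefficients and unit initial data, the $L^2$ and $H^1$ norms of the solution are continuous and positive. Their ratio is therefore bounded.

\subsection{Proof of Proposition~\ref{prop:sep}}
Let $m=\sum_lf_l\star h_l$ and $A=\sum_l\|f_l\|_2$. By Lemma~\ref{lem:linear} and~\eqref{eq:edge},
\begin{equation}\label{eq:ramp}
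0\le m(t)\le CAt,\qquad\int_0^Tm\ge cA .
\end{equation}

(a) Here $b-b_k$ is a multiple of $b_k$. Let
\[
\psi=1-\frac{\int_0^Tb_k}{\int_0^\eta b_k}\mathbf 1_{[0,\eta]},
\]
so that $\int\psi b_k=0$. By~\eqref{eq:ramp}, $\int\psi m\ge(c-C\eta)A$. Fix $\eta$ small and apply Cauchy--Schwarz to $\int\psi\,(b-b_k+m)$.

(b) Suppose that the claim fails. After division by $A$, there is a sequence of networks and of curves $m_j$, each with $A=1$, such that $\|m_j-u_j\|_2\to0$, where $u_j$ is a difference of two elements of $\cB$. Along a subsequence, $u_j$ converges to a solution $u$ of $(\partial_t-\kappa)(\partial_t-\kappa')u=0$ with $\kappa\ge\kappa'\ge0$. By~\eqref{eq:ramp}, $u(0)=0$ and $\int_0^Tu>0$. So, for some $c_0>0$,
\begin{equation}\label{eq:u}
u(t)=c_0(e^{\kappa t}-e^{\kappa't})\ \text{ with }\kappa>\kappa',\qquad\text{or}\qquad u(t)=c_0te^{\kappa t}.
\end{equation}

Extend the kernels and baselines by their formulas. In each network, $m_j=\sum_lg_l\star b_l$, where the row vector $g=f\star\sum_{p\ge0}\varphi^{\star p}$ is nonnegative on $\R_+$. By stability, $\sum_l\int_0^\infty g_l\le C$. The normalised kernels form a tight family, so $\sum_l\int_t^\infty g_l\to0$ as $t\to\infty$, uniformly in $j$. Since the rates of the baselines are nonnegative,
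\[
m_j(t)=\int_{[0,L]}e^{yt}\nu_j(\dif y)-R_j(t),\qquad0\le R_j(t)\le L\sum_l\int_t^\infty g_l,
\]
for positive measures $\nu_j$ of bounded mass.

The kernels are holomorphic on $\{\operatorname{Re}z>-1/2\}$, and convolutions can be taken along the segment $[0,z]$. For $|z|\le R$, the absolute row sums of $\varphi^{\star p}(z)$ are at most $C_R^p/(p-1)!$. Hence the $m_j$ form a normal family on this half-plane, and $m_j\to u$ on all of $\R_+$. Passing to a weak limit $\nu$ of the $\nu_j$, we find
\[
u(t)=\int e^{yt}\nu(\dif y)+o(1)\qquad\text{as }t\to\infty .
\]
Comparing growth rates shows that $\nu$ has no mass above $\kappa$. Then $u(t)=O(e^{\kappa t})$, which excludes the second form in~\eqref{eq:u}. In the first form, $\nu(\{\kappa\})=c_0$. Subtracting $c_0e^{\kappa t}$ gives $-c_0e^{\kappa't}\ge o(1)$, which is impossible because $\kappa'\ge0$.\qed

\end{document}
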